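# AN AUGMENTED LAGRANGIAN ALGORITHM WITH POLYNOMIAL ITERATION COMPLEXITY FOR CONVEX OPTIMIZATION WITH GENERAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two augmented Lagrangian algorithms are given for minimizing a convex function subject to constraints in a product of arbitrary closed convex cones with nonempty interiors. The penalty term has a block-diagonal scaling, which is changed by rank-one updates built from the multiplier estimates. An inner iteration needs one scaled projection onto each cone and one minimization from which the cones are absent, both performed exactly. Suppose that the problem is solvable, that its dual is feasible, and that a bound $\Omega$ on the associated magnitudes is known. It is proved that $O(m^2\log^2(3m\Omega/\epsilon))$ inner iterations then give an $\epsilon$-feasible, $\epsilon$-optimal point, where $m$ is the total dimension of the cones. One logarithm is saved if the optimal value is known. No barrier function, smoothness, constraint qualification, or error bound is needed. The results cover all feasible partially separable programs with finite convex element functions and finite bounds. An example shows that an unscaled method with an active-set inner iteration can take exponentially many steps.

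**Key words.** convex optimization, augmented Lagrangian, constraint scaling, partial separability, polynomial complexity

**AMS(MOS) subject classifications.** 65K05, 90C25, 90C60

**1. Introduction.** We are concerned with minimizing a function

$$f(x) \tag{1.1}$$

over those $x\in R^n$ for which

$$Ax-b\in K=K_1\times\cdots\times K_N\subseteq R^m. \tag{1.2}$$

A simple bound or linear inequality contributes a half-line to $K$. A nonlinear convex constraint contributes one cone for each of its element functions (see § 7). We suppose the following throughout.

(AS1) The function $f:R^n\to R\cup\{+\infty\}$ is closed, proper, and convex. Each $K_i$ is a closed convex cone, and a vector $e$ is known such that the Euclidean unit ball about $e$ lies in $K$.

(AS2) The problem has a solution $x^*$, with value $f^*$, and a number $\Omega\ge\max(\|e\|,\,1+\|Ax^*-b\|)$ is known for which

$$f(x)\ge f^*-\Omega\,(1+\operatorname{dist}(Ax-b,K))\quad\text{for all }x. \tag{1.3}$$

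Inequality (1.3) holds for some $\Omega$ whenever the dual problem is feasible, that is, whenever $f(x)-\lambda^T(Ax-b)$ is bounded below for some $\lambda$ in the dual cone. Optimal multipliers need not exist, and there may be a duality gap.

Given $0<\epsilon\le1$, we seek an *$\epsilon$-solution*, meaning a point with

$$f(x)\le f^*+\epsilon\quad\text{and}\quad\operatorname{dist}(Ax-b,K)\le\epsilon. \tag{1.4}$$

We relax the constraints slightly, introduce slack variables $y\in K$, and write

$$c(x,y)=y-(Ax-b+\delta e),\qquad\delta=\epsilon/(2\Omega). \tag{1.5}$$

The *augmented Lagrangian function* is

$$\Phi(x,y,\lambda,S,\mu)=f(x)+\lambda^Tc(x,y)+\frac1{2\mu}\,c(x,y)^TS\,c(x,y). \tag{1.6}$$

Here $\lambda$ estimates the multipliers, $\mu>0$ is the penalty parameter, and the scaling matrix $S$ has one positive-definite diagonal block $S_i$ for each cone. The restriction $y\in K$ is enforced directly.

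The method of multipliers is due to Hestenes (1969) and Powell (1969), and its convex theory to Rockafellar (1976). Conn, Gould, and Toint (1991) adapted it to large problems. They kept simple constraints out of the penalty term and truncated the inner minimization. They hoped to exploit partial separability and, by means of projections, to escape the combinatorial difficulty of finding the active constraints. Their theory concerns the outer iterations, so it does not say whether the total work is moderate. They also regarded a changing constraint scaling as essential in practice, but postponed the question of how to choose it.

We show that, for convex problems, an answer to the question about scaling yields a bound on the total work. The scaling rule is

$$S_i^+=S_i+\frac{z_iz_i^T}{z^TS^{-1}z},\qquad1\le i\le N, \tag{1.7}$$

where $z=(z_1,\dots,z_N)$ is a suitably selected first-order multiplier estimate. Like the partitioned updates of Griewank and Toint (1982), this rule preserves the block structure of the problem. Put

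$$L=\log(3m\Omega/\epsilon).$$

Under (AS1) and (AS2), and with the subproblems of § 2 solved exactly, our first algorithm finds an $\epsilon$-solution in $O(m^2L^2)$ *inner* iterations. Our second requires $f^*$ to be known and takes $O(m^2L)$. The constants are absolute. When $f$ is linear or quadratic, an inner iteration consists of one linear system with two right-hand sides and one scaled projection onto each $K_i$.

The published bounds for augmented Lagrangian methods on general convex problems grow as a power of $1/\epsilon$. See Lan and Monteiro (2016), Sujanani, Ghadimi, and Wolkowicz (2026), and, for the alternating direction method, He and Yuan (2012). Linear rates have been obtained under growth or complementarity conditions, and they depend on the constants in those conditions (Cui, Sun, and Toh (2019), Ding, Lu, and Yang (2026)). Individual constraint weights go back to Powell (1969). They are adjusted dynamically in the codes of Hermans, Themelis, and Patrinos (2022) and Verheijen, Goswami, and Lazar (2025), without a polynomial bound. We know of no earlier bound that is polynomial in $m$ and $L$ for a barrier-free augmented Lagrangian method with general convex constraints.

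Polynomial bounds are, of course, known for other methods. Path-following algorithms need a number of steps proportional to $L$ times the square root of the parameter of a self-concordant barrier (Nesterov and Nemirovskii (1994)). This extends to nonsmooth objectives (Tran-Dinh, Sun, and Lu (2019)) and, for symmetric cones, to a smoothing Newton method (Dai, Diao, Liu, and Zhang (2026)). Where a suitable barrier is at hand, those bounds are smaller than ours. For a general cone, however, the known barriers are defined through integrals. Dong, Jiang, Lee, Padmanabhan, and Ye (2022) combine such barriers with cutting planes to minimize partially separable functions with nearly linearly many element evaluations. Our algorithms have access to the cones only through projections.

The closest technique is that of rescaling algorithms for homogeneous feasibility problems, which are related to the space dilation of Shor (1985). We mention Betke (2004), Chubanov (2015), Peña and Soheili (2017), Hoberg and Rothvoss (2017), and Dadush, Végh, and Zambelli (2020). From these we take the principle that a stalled iteration reveals a useful change of metric, and the device of comparing a determinant with a norm. The additional difficulty here is that our iterates are infeasible and may have values below $f^*$, in which case a stall can be misleading. We show that the *last* stall in a run of the method is never misleading, unless that run has solved the problem.

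Section 2 describes the inner iteration and § 3 the two algorithms. The updates are analysed in § 4, and the main theorems are proved in § 5. In § 6 we give a quadratic program on which the algorithms of Conn, Gould, and Toint (1991), unscaled and with an active-set inner iteration, need exponentially many steps. Partially separable nonlinear programs are treated in § 7. Semidefinite constraints and the limitations of the theory are discussed in § 8.

**2. Notation.** We write $\|\cdot\|$ for the Euclidean norm and set

$$\|v\|_S=(v^TSv)^{1/2},\qquad\|z\|_*=(z^TS^{-1}z)^{1/2}.$$

We always have $S\succeq I$. The dual cone is $K^*=\{z\mid z^Ty\ge0\text{ for all }y\in K\}$. The projection onto $K$ in the norm $\|\cdot\|_S$ is denoted by $P$; it may be computed block by block. The arguments $\lambda$, $S$, and $\mu$ are usually suppressed.

The *first-order multiplier estimate* is

$$\bar\lambda(x,y)=\lambda+Sc(x,y)/\mu=\nabla_y\Phi(x,y). \tag{2.1}$$

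Completing the square gives

$$\Phi(x,y)=f(x)+\tfrac12\mu\|\bar\lambda(x,y)\|_*^2-\tfrac12\mu\|\lambda\|_*^2. \tag{2.2}$$

Progress will be measured by the *merit function*

$$\Psi(x,y)=f(x)+\tfrac12\mu\|\bar\lambda(x,y)\|_*^2+2\mu\|\lambda\|_*^2, \tag{2.3}$$

which differs from $\Phi$ by a term independent of $x$ and $y$.

For the analysis only, we put $y^*=Ax^*-b+\delta e$. The ball of radius $\delta$ about $y^*$ lies in $K$. This fact and (AS2) give

$$\|y^*\|\le\Omega\quad\text{and}\quad z_i^Ty_i^*\ge\delta\|z_i\|\quad\text{for all }z\in K^*\text{ and all }i. \tag{2.4}$$

We call a pair $(x,\hat y)$, with $\hat y\in K$, *settled* if

$$x\text{ minimizes }\Phi(\cdot,\hat y)\quad\text{and}\quad\hat y^T\bar\lambda(x,\hat y)=0. \tag{2.5}$$

An *inner iteration* from $(x^-,y^-)$, where $y^-\in K$, has two parts. First, find any settled pair with $\Phi(x,\hat y)\le\Phi(x^-,y^-)$. Second, minimize $\Phi(x,\cdot)$ over $K$, which gives

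$$y=P[Ax-b+\delta e-\mu S^{-1}\lambda]=P[\hat y-\mu S^{-1}\nabla_y\Phi(x,\hat y)]. \tag{2.6}$$

The new iterate is $(x,y)$. We abbreviate $c=c(x,y)$, $\bar\lambda=\bar\lambda(x,y)$, $\hat\lambda=\bar\lambda(x,\hat y)$, and $\Psi=\Psi(x,y)$.

The simplest way to carry out the first part is to

$$\text{minimize }\Phi(x,ty^-)\text{ over }x\in R^n\text{ and }t\ge0 \tag{2.7}$$

and to put $\hat y=ty^-$. Optimality in $t$ gives the second condition in (2.5). Our last assumption is as follows.

(AS3) The minimum in (2.7) is attained for every $y^-\in K$ and every choice of parameters. Settled pairs and the projections (2.6) are computed exactly.

Attainment is automatic if $f$ has bounded level sets. It is also automatic if $f$ is quadratic, since $\Phi$ is bounded below on $R^n\times K$ by (1.3), and a quadratic that is bounded below on a polyhedron attains its minimum there (Frank and Wolfe (1956)). In the quadratic case, a minimizing $x$ may be taken to be affine in $t$. It is found from a linear system with matrix $\nabla_{xx}f+A^TSA/\mu$ and two right-hand sides, after which $t$ minimizes a scalar quadratic.

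LEMMA 2.1. *After an inner iteration, $\bar\lambda\in K^*$, $\|\bar\lambda\|_*\le\|\hat\lambda\|_*$,*

$$\Psi(x,y)\le\Psi(x^-,y^-)-\tfrac12\mu\|\hat\lambda-\bar\lambda\|_*^2, \tag{2.8}$$

*and*

$$\hat\lambda^Ty^*\le f^*-f(x)-\mu\|\hat\lambda\|_*^2+\mu\|\lambda\|_*\|\hat\lambda\|_*. \tag{2.9}$$

*Proof.* The optimality of $y$ gives $\bar\lambda^T(y'-y)\ge0$ for all $y'\in K$. Since $y+K\subseteq K$, it follows that $\bar\lambda\in K^*$. Moreover,

$$\Phi(x,\hat y)-\Phi(x,y)=\bar\lambda^T(\hat y-y)+\|\hat y-y\|_S^2/(2\mu)\ge\tfrac12\mu\|\hat\lambda-\bar\lambda\|_*^2.$$

This proves (2.8) and, by (2.2), that $\|\bar\lambda\|_*\le\|\hat\lambda\|_*$.

The first condition in (2.5) says that $A^T\hat\lambda$ is a subgradient of $f$ at $x$. Hence

$$f^*-f(x)\ge\hat\lambda^TA(x^*-x)=\hat\lambda^T\bigl(y^*-\hat y+c(x,\hat y)\bigr).$$

Now $\hat\lambda^T\hat y=0$ and $c(x,\hat y)=\mu S^{-1}(\hat\lambda-\lambda)$, so (2.9) follows from the Cauchy–Schwarz inequality. □

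LEMMA 2.2. *If $z\ne0$, the update* (1.7) *satisfies $S\preceq S^+\preceq2S$ and $\det S^+\ge2\det S$.*

*Proof.* The numbers $\theta_i=z_i^TS_i^{-1}z_i/\|z\|_*^2$ are nonnegative and sum to one. We have $S_i\preceq S_i^+\preceq(1+\theta_i)S_i$ and $\det S_i^+=(1+\theta_i)\det S_i$. Finally, $\prod_i(1+\theta_i)\ge2$. □

**3. Statement of the algorithms.** Both algorithms use the constants

$$\omega=\frac1{\sqrt{8m}},\qquad\sigma=\frac{\Omega^2+8m}{\delta^2},\qquad\mu_0=\frac{\sigma^2\Omega^2}\epsilon,\qquad\mu_*=\frac{\epsilon^2}{112\,\Omega}. \tag{3.1}$$

They also maintain a *ceiling* $T$ on the merit function.

ALGORITHM 1.

**Step 0 [Initialization].** Set $S=I$ and $j=0$.

**Step 1 [Start a pass].** Set $\lambda=0$, $\mu=\mu_0$, $\eta=1/40$, and $y=0$, and let $x$ minimize $\Phi(\cdot,0)$. Set $T=\Psi+\epsilon/2$ and mark $z$ as undefined.

**Step 2 [Inner iteration].** Perform one inner iteration. If $\|c\|_S\le\epsilon/2$ or $\mu\le\mu_*$, go to step 5.

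**Step 3 [Propose an update].** If $\|c\|_S\le\eta$, propose the multiplier update

$$\lambda^+=\bar\lambda,\qquad\mu^+=\mu,\qquad\eta^+=\eta/2. \tag{3.2}$$

Otherwise, propose the penalty reduction

$$\lambda^+=\lambda,\qquad\mu^+=2\mu/3,\qquad\eta^+=\eta. \tag{3.3}$$

Let $\Delta$ be the change in $\Psi(x,y)$ that the proposal would cause.

**Step 4 [Test the proposal].**

(i) If $\Psi+2\Delta\le T$, make the update.

(ii) Otherwise, if

$$\|\hat\lambda-\bar\lambda\|_*\le\omega\|\bar\lambda\|_*, \tag{3.4}$$

set $z=\bar\lambda$ and $T=\Psi+2\Delta$, and then make the update.

(iii) Otherwise, change nothing.

In each case, go to step 2.

**Step 5 [End the pass and rescale].** If $\|c\|_S\le\epsilon/2$, save $x$. If $z$ is undefined, stop. Otherwise, replace $S$ according to (1.7) and increase $j$ by one. If

$$\operatorname{tr}S\le\sigma\exp(j/(4m)), \tag{3.5}$$

go to step 1; if not, stop. On stopping, return a saved point with the least value of $f$.

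ALGORITHM 2 ($f^*$ known).

**Steps 0 and 1.** As in Algorithm 1, except that $T=f^*+\epsilon$.

**Step 2 [Inner iteration].** Perform one inner iteration. If $\|c\|_S\le\epsilon/2$, stop and return $x$.

**Step 3 [Propose an update].** As in Algorithm 1.

**Step 4 [Test the proposal or rescale].** As in Algorithm 1, except in case (ii). In that case, discard the proposal and keep $T$. Replace $S$ according to (1.7) with $z=\bar\lambda$, increase $j$ by one, set $\lambda=0$, and multiply $\mu$ by 4.

We call an iteration *successful*, *stalled*, or *unsuccessful* according to whether case (i), (ii), or (iii) occurs.

The choice between (3.2) and (3.3) follows Conn, Gould, and Toint (1991). By (2.6), the left-hand side of (3.4) is the norm of a scaled projected gradient, so (3.4) is a relative form of their inner stopping test. We do not always wait for this test to hold: an update is also made as soon as the inner iterations have reduced $\Psi$ by enough to pay for it.

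The ceiling in Algorithm 1 rises only at a stall. If a pass ends with $T\le f^*+\epsilon$, it has solved the problem. If not, its last stall raised the ceiling above $f^*$. We shall see that the corresponding $z$ is then nearly orthogonal to $y^*$ in the scaled sense. The update (1.7) at least doubles $\det S$ while hardly changing $\|y^*\|_S$, and this cannot happen often.

**4. Analysis of the updates.** Assumptions (AS1)–(AS3) are in force in this section and the next. The lemmas apply to both algorithms. We write

$$\alpha=\|\bar\lambda\|_*\quad\text{and}\quad\beta=\|\lambda\|_*,$$

so that (2.1) gives

$$\|c\|_S\le\mu(\alpha+\beta). \tag{4.1}$$

We begin by bounding the cost of an update.

LEMMA 4.1. *The inequality $\mu\beta+2\eta\le1/20$ always holds. Every proposal satisfies*

$$\Delta\le\tfrac12\mu(9\alpha^2-\beta^2) \tag{4.2}$$

*and*

$$\Delta\le\tfrac14\mu\alpha^2+\tfrac9{40}\alpha. \tag{4.3}$$

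*Proof.* The first inequality holds whenever $\lambda$ is set to zero, as happens each time a new $S$ comes into use. It is clearly preserved by (3.3). When (3.2) is proposed, we have $\mu\alpha\le\mu\beta+\|c\|_S\le\mu\beta+\eta$. Thus (3.2) also preserves it, and $\mu\alpha\le1/20$ in this case.

Under (3.2), the estimate (2.1) at $(x,y)$ becomes $2\bar\lambda-\lambda$. Therefore

$$\Delta\le\tfrac12\mu\bigl((2\alpha+\beta)^2-\alpha^2\bigr)+2\mu(\alpha^2-\beta^2)=\mu\bigl(\tfrac72\alpha^2+2\alpha\beta-\tfrac32\beta^2\bigr).$$

Using $2\alpha\beta\le\alpha^2+\beta^2$ we obtain (4.2). Then (4.3) follows from $\mu\alpha\le1/20$.

Under (3.3), the estimate becomes $(3\bar\lambda-\lambda)/2$. Therefore

$$\Delta\le\tfrac1{12}\mu(3\alpha+\beta)^2+\tfrac43\mu\beta^2-\tfrac12\mu\alpha^2-2\mu\beta^2=\mu\bigl(\tfrac14\alpha^2+\tfrac12\alpha\beta-\tfrac7{12}\beta^2\bigr).$$

Here (4.2) follows from $\frac12\alpha\beta\le\frac34\alpha^2+\frac1{12}\beta^2$, and (4.3) from $\mu\beta\le1/20$. □

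The next result shows that unsuccessful iterations make the *margin* $E=T-\Psi$ grow geometrically.

LEMMA 4.2. *Suppose that, since step* 1 *was last executed, $U$ updates* (3.2) *or* (3.3) *have been made and $k$ iterations have been unsuccessful. Then*

$$E\ge\tfrac12\epsilon\,2^{-U}\exp(k\omega^2/18). \tag{4.4}$$

*Moreover, every stalled iteration has $\beta<3\alpha$, and in particular $\bar\lambda\ne0$.*

*Proof.* Step 1 gives $E=\epsilon/2$ in Algorithm 1. In Algorithm 2 it gives $E\ge\epsilon/2$, because, whenever $S\preceq\sigma^2I$, the starting point satisfies

$$\Psi=\Phi(x,0)\le\Phi(x^*,0)=f^*+\|y^*\|_S^2/(2\mu_0)\le f^*+\epsilon/2. \tag{4.5}$$

We proceed by induction, so that $E>0$ at the current stage.

By (2.8), an inner iteration does not decrease $E$. Suppose that it is unsuccessful, and let $E^-$ and $E$ be the margins before and after it. Then $E<2\Delta\le9\mu\alpha^2$ by (4.2). As (3.4) fails, (2.8) gives

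$$E-E^-\ge\tfrac12\mu\omega^2\alpha^2\ge\omega^2E/18.$$

Hence $E\ge E^-\exp(\omega^2/18)$.

At a successful iteration, the update replaces $E$ by $E-\Delta\ge E/2$.

At a stalled iteration, $2\Delta>E>0$, so (4.2) gives $\beta<3\alpha$. In Algorithm 1, the margin after the update is $\Delta>E/2$. In Algorithm 2, Lemma 2.2 and (4.1) show that the new value of the merit function is

$$f(x)+\frac{\|c\|_{S^+}^2}{8\mu}\le f(x)+\tfrac14\mu(\alpha+\beta)^2\le\Psi,$$

so the margin does not decrease. This accounts for every change in $E$. □

We also need a lower bound on the merit function.

LEMMA 4.3. (i) *If $\mu\le\bar\mu$ and $\bar\mu\ge1$, then*

$$\Psi\ge f^*-4\bar\mu\Omega^2+\tfrac14\mu\alpha^2. \tag{4.6}$$

(ii) *If $\|c\|_S\le\epsilon/2$, then $\operatorname{dist}(Ax-b,K)\le\epsilon$.*

(iii) *If $\Psi\le f^*+\epsilon$ and $\|c\|_S>\epsilon/2$, then $\mu>\mu_*$.*

*Proof.* Let $v=\|c\|_S$. Since $y\in K$ and $S\succeq I$, we have

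$$\operatorname{dist}(Ax-b,K)\le\|c+\delta e\|\le v+\epsilon/2,$$

which proves (ii). By (2.3), $\Psi-f(x)\ge\frac14\mu\alpha^2+\frac18\mu(\alpha+\beta)^2$. Combining this with (1.3) and (4.1), we obtain

$$\Psi\ge f^*-2\Omega-\Omega v+\frac{v^2}{8\mu}+\tfrac14\mu\alpha^2. \tag{4.7}$$

As $v^2/(8\mu)-\Omega v\ge-2\mu\Omega^2$ and $\Omega\ge1$, (i) follows. Under the hypotheses of (iii), (4.7) gives

$$\frac1{8\mu}\le\frac{3\Omega}{v^2}+\frac\Omega v<\frac{14\,\Omega}{\epsilon^2},$$

and so $\mu>\mu_*$. □

We can now identify the stalls that carry reliable information about the solution.

LEMMA 4.4. *If a stalled iteration has $\Psi+2\Delta\ge f^*$, then $z=\bar\lambda$ satisfies*

$$z\in K^*,\qquad z\ne0,\qquad z^Ty^*\le(\omega\|y^*\|_S+1)\|z\|_*. \tag{4.8}$$

*Proof.* The first two assertions are contained in Lemmas 2.1 and 4.2. Since $\mu\beta\le1/20$ and $\beta<3\alpha$, we have $2\mu\beta^2\le3\alpha/10$. Thus (2.3) and (4.3) give

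$$f^*\le\Psi+2\Delta\le f(x)+\mu\alpha^2+\tfrac34\alpha.$$

Lemma 2.1 and (3.4) show that $\alpha\le\|\hat\lambda\|_*\le2\alpha$. Substituting in (2.9), we obtain

$$\hat\lambda^Ty^*\le\tfrac34\alpha+\tfrac1{10}\alpha\le\alpha.$$

Finally, (3.4) gives $(\bar\lambda-\hat\lambda)^Ty^*\le\omega\alpha\|y^*\|_S$. Adding the last two inequalities proves (4.8). □

LEMMA 4.5. *Let $S$ be obtained from $I$ by $j$ updates* (1.7).

(i) *If each update used a vector satisfying* (4.8) *for the scaling then current, then* (3.5) *holds.*

(ii) *If* (3.5) *holds, then $j\le3m\log\sigma$ and $S\preceq\sigma^2I$.*

*Proof.* (i) Let $R$ and $R_+$ be the values of $\|y^*\|_S$ before and after an update. Then

$$R_+^2-R^2=\sum_i(z_i^Ty_i^*)^2/\|z\|_*^2. \tag{4.9}$$

By (2.4), the numbers $z_i^Ty_i^*$ are nonnegative, so the sum of their squares is at most $(z^Ty^*)^2$. Hence (4.8) gives

$$R_+^2-R^2\le(\omega R+1)^2\le R^2/(4m)+2.$$

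Thus each update multiplies $R^2+8m$ by at most $1+1/(4m)$.

On the other hand, (2.4) and (4.9) show that $R^2$ increases by at least $\delta^2\sum_i\|z_i\|^2/\|z\|_*^2$. This is $\delta^2$ times the increase in $\operatorname{tr}S$. After $j$ updates, therefore,

$$\delta^2\operatorname{tr}S\le\delta^2m+R^2\le R^2+8m\le(\Omega^2+8m)\exp(j/(4m)),$$

which is (3.5).

(ii) By Lemma 2.2, $\operatorname{tr}S\ge(\det S)^{1/m}\ge2^{j/m}$. So (3.5) implies that $j(\log2-\frac14)\le m\log\sigma$, and hence $j\le3m\log\sigma$. Substituting in (3.5) gives $\operatorname{tr}S\le\sigma^{7/4}\le\sigma^2$. □

**5. Global convergence and complexity.** We now come to the main result. Note that $\log\sigma$, $\log\mu_0$, and $\log(1/\mu_*)$ are all $O(L)$.

THEOREM 5.1. *Suppose that* (AS1)–(AS3) *hold. Then Algorithm* 1 *stops and returns an $\epsilon$-solution of* (1.1)–(1.2). *It makes at most $1+3m\log\sigma$ passes, each of $O(mL)$ inner iterations, and hence*

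$$O\bigl(m^2\log^2(3m\Omega/\epsilon)\bigr)$$

*inner iterations in all. The implied constants are absolute. Every inner iteration uses $I\preceq S\preceq\sigma^2I$ and $\frac23\mu_*\le\mu\le\mu_0$.*

*Proof.* Inequality (3.5) holds at the start of each pass, including the first. Lemma 4.5(ii) therefore gives the bounds on $S$ and on the number of passes. The bounds on $\mu$ follow from step 2. By (4.5), each pass begins with $T\le f^*+\epsilon$.

We next bound the length of a pass. The update (3.2) is made only when $\eta>\epsilon/2$, and (3.3) only when $\mu>\mu_*$. The number of updates in the pass thus satisfies

$$U\le\log_2(1/\epsilon)+1+\log_{3/2}(\mu_0/\mu_*)=O(L).$$

Let $H=T-f^*+4\mu_0\Omega^2$, so that initially $H\le5\mu_0\Omega^2$. As $\Psi<T$, (4.6) gives $E\le H$ and $\mu\alpha^2\le4H$. At a stall, $T$ rises by at most $2\Delta\le9\mu\alpha^2\le36H$. Each stall is accompanied by an update, so

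$$E\le H\le5\mu_0\Omega^2\,37^U.$$

Comparing this with (4.4), we find that the number of unsuccessful iterations in the pass is at most

$$18\omega^{-2}\bigl(U\log74+\log(10\mu_0\Omega^2/\epsilon)\bigr)=O(\omega^{-2}L). \tag{5.1}$$

There are at most $U+1$ other iterations. Since $\omega^{-2}=8m$, the algorithm stops within the stated number of iterations.

It remains to examine the point returned. Suppose that every pass ends with $T>f^*+\epsilon$. Then the ceiling rises in every pass, and so $z$ is always defined in step 5. Furthermore, $z$ comes from the last stall of its pass, at which $\Psi+2\Delta$ equals the final value of $T$. Lemma 4.4 shows that every such $z$ satisfies (4.8). But then (3.5) never fails, by Lemma 4.5(i), and the algorithm never stops. This is a contradiction.

Hence some pass ends with $f(x)\le\Psi<T\le f^*+\epsilon$. By step 2 and Lemma 4.3(iii), its final iterate has $\|c\|_S\le\epsilon/2$ and is saved. The point returned has no larger value of $f$, and every saved point satisfies the second inequality in (1.4) by Lemma 4.3(ii). □

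When $f^*$ is known, every stall is reliable and no restarts are needed.

THEOREM 5.2. *Suppose that* (AS1)–(AS3) *hold and that $f^*$ is known. Then Algorithm* 2 *returns an $\epsilon$-solution after at most $3m\log\sigma$ changes of scaling and*

$$O\bigl(m^2\log(3m\Omega/\epsilon)\bigr)$$

*inner iterations. The implied constant is absolute.*

*Proof.* At each stall, $\Psi+2\Delta>T>f^*$. By Lemmas 4.4 and 4.5, there are at most $J=3m\log\sigma$ stalls. Hence $\mu\le\bar\mu=4^J\mu_0$ throughout.

By Lemma 4.2, $\Psi<f^*+\epsilon$ at all times. Lemma 4.3(iii) then shows that $\mu>\mu_*$ whenever step 3 is reached. Consequently,

$$U\le\log_2(1/\epsilon)+1+\log_{3/2}(\bar\mu/\mu_*)=O(mL).$$

From (4.6), $E\le5\bar\mu\Omega^2$. By (4.4), the number of unsuccessful iterations is therefore at most

$$18\omega^{-2}\bigl(U\log2+\log(10\bar\mu\Omega^2/\epsilon)\bigr)=O(m^2L).$$

There are at most $U+J+1$ other iterations, so the algorithm stops. Its final point has $f(x)\le\Psi<f^*+\epsilon$, and Lemma 4.3(ii) completes the proof. □

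Theorem 5.2 applies, in particular, to solvable convex feasibility problems of the form (1.2), where $f=0$.

**6. An example.** One might hope that, for polyhedral constraints, rapid changes of the active set would make the preceding devices unnecessary. We show that they do not suffice by themselves.

When $K$ is the nonnegative orthant, a settled pair may be found by *face minimization*. Fix the slacks that are zero, and compute the minimizer of $\Phi$ over all the other variables, ignoring their signs. If its slacks are nonnegative, accept it. Otherwise, move towards it until another slack reaches zero, fix that slack, and repeat. The projection (2.6) afterwards releases every fixed slack that has a negative gradient component.

This is an exact version, without a trust region, of the scheme of Conn, Gould, and Toint (1988); compare Lawson and Hanson (1974). Theorems 5.1 and 5.2 hold for it whenever the face minimizers exist. In the present section we take $\delta=0$, $\lambda=0$, and $S=I$.

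THEOREM 6.1. *For each $n$ there is a convex quadratic program, with $2n+1$ variables, $3n+1$ inequalities, and rational data of length polynomial in $n$, that has the following property. For every $\mu>0$, there is a settled pair from which projection and face minimization generate $2^n-1$ consecutive settled pairs, counting the first, at each of which some zero slack has $\partial\Phi/\partial y_i<-1/(1+\mu)$.*

The construction uses the cube of Klee and Minty (1972) and its large shadow (Gärtner, Helbling, Ota, and Takahashi (2013)). For related results on methods that release one variable at a time, see De Loera, Haddock, and Rademacher (2020) and Disser and Mosis (2026).

*Proof.* With $\xi_0=0$, the cube in $R^n$ is defined by

$$\rho_j^0(\xi)=\xi_j-\tfrac13\xi_{j-1}\ge0,\qquad\rho_j^1(\xi)=1-\xi_j-\tfrac13\xi_{j-1}\ge0,\qquad1\le j\le n.$$

On the cube, $\rho_j^0+\rho_j^1\ge\frac13$. The vertex $a\in\{0,1\}^n$ is given by $\rho_j^{a_j}=0$ for all $j$. Let $\pi_l=\prod_{i>l}(1-2a_i)$. The edge that leaves the $j$th active constraint has direction $d_j$, whose $l$th component is zero for $l<j$ and $\pi_{j-1}\pi_l3^{n-l}$ for $l\ge j$.

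Call $j$ *improving* if $\pi_{j-1}=1$, that is, if $\xi_n$ increases along $d_j$. Traversing edge $j$ reverses the signs of $\pi_0,\dots,\pi_{j-1}$. So always taking the least improving index increments a binary counter, and visits all $2^n$ vertices from $a=0$.

Let $h_n=1$ and $h_l=-6^{l-n}$ for $l<n$. Then $|h^Td_j|<2$ for all $j$. For improving indices $j<i$,

$$h^Td_j=1-\sum_{l=j}^{n-1}2^{l-n}\pi_l>0,\qquad h^Td_i-h^Td_j=\sum_{l=j}^{i-1}2^{l-n}\pi_l>0. \tag{6.1}$$

For a small $\zeta>0$, define

$$g_0=\tfrac14(1+h^T\xi),\qquad g_l=\zeta(1+\xi_l)\quad(1\le l<n),\qquad g_n=\zeta^{-1}-\zeta\xi_n.$$

These functions are positive on the cube. The function $q=\frac12\sum_lg_l^2$ is strictly convex. Apart from a constant, it tends to $-\xi_n+(1+h^T\xi)^2/32$ as $\zeta\to0$. For small $\zeta$, the following hold at each vertex, with $j$ denoting the least improving index when there is one.

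(a) The derivative of $q$ along $d_i$ is negative if $i$ is improving and positive otherwise. Hence the minimizer $\bar\xi$ of $q$ on the line through edge $j$ lies strictly beyond the next vertex.

(b) For each improving $i>j$, we have $\nabla q(\bar\xi)^Td_i>0$.

Indeed, for the limiting function the derivative in (a) is within $\frac14$ of $-\pi_{i-1}$. The derivative in (b) is then $h^Td_i/h^Td_j-1$, which is positive by (6.1).

Let $J$ be a set of improving indices that properly contains $\{j\}$. By (b), the minimizer $\bar\xi+\sum_{i\in J}\tau_id_i$ of $q$ over the $\tau_i$ has a smaller value than $\bar\xi$. Convexity and (b) force $\tau_i<0$ for some $i\ne j$. Thus:

(c) This minimizer has $\rho_i^{a_i}<0$ for some $i\in J\setminus\{j\}$.

Our quadratic program, for a large $M$ and a small $\theta>0$, is to

$$\text{minimize }\tfrac12\|w\|^2\quad\text{subject to}\quad w_l-\theta g_l(\xi)\ge0,\quad M^i\rho_i^s(\xi)\ge0, \tag{6.2}$$

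where $0\le l\le n$, $1\le i\le n$, and $s\in\{0,1\}$.

While the slacks of the first group are zero, a face minimizer has $w=\theta g(\xi)/(1+\mu)$. If $\xi$ is near the cube, the projection therefore leaves these slacks at zero. Write the other slacks as $M^iv_i^s$. Eliminating $w$ gives

$$\mu\Phi=\kappa q(\xi)+\tfrac12\sum_{i,s}M^{2i}\bigl(v_i^s-\rho_i^s(\xi)\bigr)^2,\qquad\kappa=\frac{\theta^2\mu}{1+\mu}<\theta^2.$$

Suppose that at most one slack is fixed for each $i$. At the face minimizer, the free $v_i^s$ equal $\rho_i^s(\xi)$, and

$$\nabla q(\xi)=\sum_{\text{fixed}}\nu_i\nabla\rho_i^s,\qquad\rho_i^s(\xi)=-\kappa M^{-2i}\nu_i\quad\text{for fixed }(i,s). \tag{6.3}$$

This is a perturbation, of size at most $\kappa$ for all $M\ge1$, of the nonsingular system for minimizing $q$ subject to the fixed equations $\rho_i^s=0$. Only finitely many such systems occur. By (a) and (c), there are constants $0<\gamma<1<\Gamma$, independent of $M$ and $\kappa$, such that for small $\theta$:

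- all $|v_i^s|$ are at most $\Gamma$ at these face minimizers;
- the negative slack in (c) is at most $-\gamma$;
- at the face minimizer belonging to a vertex, the projection releases exactly the improving slacks, with $\gamma\kappa M^{-2i}\le v_i^{a_i}\le\Gamma\kappa M^{-2i}$.

We follow the face minimization from such a projected point. Let $J$ index the released slacks that are still free, and suppose that $J$ properly contains $\{j\}$. Let $v$ be the largest $v_i^{a_i}$ with $i\in J\setminus\{j\}$. The next move covers at most the fraction $v/\gamma$ of its segment, so it changes each $v_i^s$ by at most $2\Gamma v/\gamma$. Over at most $n$ such moves, the total change is at most

$$(1+2\Gamma/\gamma)^n\,\Gamma\kappa M^{-2j-2}.$$

For large $M$ this is less than both $\gamma\kappa M^{-2j}$ and $\frac14$. Thus neither $v_j^{a_j}$ nor any opposite slack $v_i^{1-a_i}$ reaches zero. Each move fixes a member of $J\setminus\{j\}$, until $J=\{j\}$.

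At that stage, the $v_i^s$ are within $O(\kappa)$ of their values at the vertex, and their targets are within $O(\kappa)$ of their values at $\bar\xi$. Along edge $j$, the opposite slacks with $i\ne j$ are at least $\frac13$. By (a), the next slack to vanish is therefore $v_j^{1-a_j}$, provided $\theta$ is small. The ensuing face minimizer belongs to the next vertex. Its free slacks are positive, so it is accepted.

The method thus visits every vertex. At each but the last, the least improving slack has

$$\partial\Phi/\partial y=-M^j\rho_j^{a_j}/\mu\le-\gamma\theta^2M^{-n}/(1+\mu).$$

Multiplying the constant terms of the constraints in (6.2) by a positive factor multiplies all iterates and gradients by that factor. The factor $2M^n/(\gamma\theta^2)$ gives the stated inequality.

Finally, each requirement above is a strict inequality involving solutions of linear systems of order $O(n)$. By Cramer's rule, once the earlier parameters have polynomial length, the inverses of these systems and the reciprocals of the margins in these inequalities are at most $2^{\operatorname{poly}(n)}$. Hence $\zeta$, $\gamma$, $\Gamma$, $M$, and $\theta$ may be chosen in turn with polynomial length. □

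After a further multiplication of the constant terms, these gradient components exceed any prescribed initial tolerance. With $S=I$, $\lambda^{(0)}=0$, and this inner solver, the algorithms of Conn, Gould, and Toint (1991) then spend at least $2^n-1$ inner iterations in their first outer iteration. The theorem makes no claim about other inner solvers or other fixed scalings.

**7. General nonlinear constraints.** We now apply Theorem 5.1 to the partially separable problem

$$\text{minimize }g_0(\xi)\quad\text{subject to}\quad g_j(\xi)\le0\ \ (1\le j\le q),\qquad\|\xi\|_\infty\le1, \tag{7.1}$$

where $\xi\in R^n$ and

$$g_j(\xi)=a_j^T\xi+b_j+\sum_{i\in\mathcal E_j}\phi_i(U_i\xi).$$

The index sets $\mathcal E_j$ are disjoint, and each element function $\phi_i:R^{d_i}\to R$ is convex but not necessarily differentiable. Any finite simple bounds may be brought to the form in (7.1) by a change of variables.

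Let $\Lambda\ge1$ bound every $\|a_j\|_1$ and $|b_j|$. Suppose also that $\|U_i\xi\|\le\Lambda$ and $|\phi_i(w)|\le\Lambda$ whenever $\|\xi\|_\infty\le2$ and $\|w-U_i\xi\|\le1$. Such a $\Lambda$ always exists.

Introduce a variable $t_i$ for each element, and let $K_i$ be the closure of

$$\{\tau(w,t,1)\mid\tau>0,\ t\ge\phi_i(w)\}.$$

Replace $\phi_i(U_i\xi)$ by $t_i$ in each $g_j$, and add the constraints $(U_i\xi,t_i,1)\in K_i$. We obtain an equivalent problem of the form (1.1)–(1.2) in $x=(\xi,t)$, with $f$ linear and

$$m=q+2n+\sum_i(d_i+2).$$

THEOREM 7.1. *Suppose that* (7.1) *is feasible, that $\Lambda$ is known, and that $0<\epsilon'\le1$. Apply Algorithm* 1 *to the reformulated problem, using* (2.7) *and exact projections, with $\Omega=12m\Lambda^2$ and $\epsilon=\epsilon'/\Omega$. Then, within $O(m^2\log^2(3m\Lambda/\epsilon'))$ inner iterations, it returns a point $\xi$ that violates no constraint or bound by more than $\epsilon'$ and whose objective value exceeds the optimum by at most $\epsilon'$.*

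*Proof.* Take $e_i=1$ for each half-line and $e_i=(0,3\Lambda+1,2)$ for each element. A point $(w,t,\tau)$ within unit distance of the latter has $1\le\tau\le3$ and $\|w/\tau\|\le1$. Hence $\tau\phi_i(w/\tau)\le3\Lambda\le t$. Thus (AS1) holds, and $\|e\|\le6\Lambda\sqrt m$.

By compactness, (7.1) has a solution $\xi^*$. With $t_i^*=\phi_i(U_i\xi^*)$, summing the norms of the blocks gives $\|Ax^*-b\|\le2m\Lambda$. Also $f^*\le(m+2)\Lambda$.

Now let $x$ be arbitrary and put $D=\operatorname{dist}(Ax-b,K)$, so that $\|\xi\|_\infty\le1+D$. Let $w=U_i\xi'$ for some $\|\xi'\|_\infty\le2$, and let $s$ be a subgradient of $\phi_i$ at $w$. Then $\|s\|\le2\Lambda$. The vector $(-s,\,1,\,s^Tw-\phi_i(w))$ lies in $K_i^*$ and has norm at most $6\Lambda^2$. Therefore

$$t_i\ge\phi_i(w)+s^T(U_i\xi-w)-6\Lambda^2D. \tag{7.2}$$

Taking $w=0$ gives $t_i\ge-7\Lambda^2(1+D)$, and hence

$$f(x)\ge-(2\Lambda+7m\Lambda^2)(1+D)\ge f^*-\Omega(1+D).$$

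This proves (AS2). Since $f$ is linear, (AS3) holds as well, and Theorem 5.1 applies.

The point returned has $D\le\epsilon\le1$, so we may take $w=U_i\xi$ in (7.2). This gives $\phi_i(U_i\xi)\le t_i+6\Lambda^2\epsilon$. Each error in the statement is therefore at most $\epsilon+6m\Lambda^2\epsilon\le\epsilon'$. □

An inner iteration here consists of a linear system with matrix $A^TSA$, whose block sparsity pattern is fixed in advance, and one convex problem in $d_i+2$ variables for each element. These small problems are independent of one another, and they are the only place where the nonlinear functions appear.

**8. Further comments.** For a large semidefinite constraint, projection in a general metric is expensive. It is then better to scale by congruences, as do Peña and Soheili (2017).

Let $K$ be the cone of positive-semidefinite matrices of order $p$, with the trace inner product and $e=I$. Let $S$ be the map $Y\mapsto WYW$, where $W\succeq I$. Then

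$$P[V]=W^{-1/2}\bigl(W^{1/2}VW^{1/2}\bigr)_+W^{-1/2},$$

where the subscript denotes the positive-semidefinite part. For linear $f$, an inner iteration thus costs a linear solve and an eigenvalue decomposition, as in the boundary point method of Povh, Rendl, and Wiegele (2006).

Start from $W=I$, and replace (1.7) and (3.5) by

$$W^+=W+z/\|z\|_*\quad\text{and}\quad\|W\|_2\le\sigma\exp(j/(4p)). \tag{8.1}$$

Take $\omega=1/(4p)$, $\sigma=(\Omega+4p)/\delta$, and $\mu_0=\sigma^4\Omega^2/\epsilon$. In step 4 of Algorithm 2, multiply $\mu$ by 8 instead of 4.

THEOREM 8.1. *Under* (AS1)–(AS3), *the modified Algorithm* 1 *returns an $\epsilon$-solution in $O(p^3L^2)$ inner iterations. If $f^*$ is known, the modified Algorithm* 2 *does so in $O(p^3L)$ inner iterations.*

*Proof.* We need replacements for Lemmas 2.2 and 4.5. Put

$$Z=W^{-1/2}zW^{-1/2}/\|z\|_*\quad\text{and}\quad Y=W^{1/2}y^*W^{1/2}.$$

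Both matrices are positive semidefinite, with Frobenius norms $1$ and $R=\|y^*\|_S$, respectively. Hence $\det W^+\ge2\det W$ and $W\preceq W^+\preceq2W$. It follows that $S\preceq S^+\preceq4S$, for which the factor 8 compensates in Lemma 4.2.

Let $\theta=\operatorname{tr}ZY$. Under (4.8), $\theta\le\omega R+1$, while

$$R_+^2=R^2+2\operatorname{tr}ZY^2+\operatorname{tr}(ZYZY)\le(R+\theta)^2.$$

Each such update therefore multiplies $R+4p$ by at most $1+1/(4p)$. As $y^*\succeq\delta I$, we have $R\ge\delta\|W\|_2$, and the inequality in (8.1) follows.

Conversely, that inequality and $\|W\|_2\ge2^{j/p}$ give $j\le3p\log\sigma$ and $S\preceq\sigma^4I$. Thus (4.5) holds with the new $\mu_0$. The proofs of § 5 now apply, with $O(pL)$ changes of scaling and $\omega^{-2}=16p^2$. □

We close with the limits of these results. They count iterations with exact subproblem solutions, and we have not analysed rounding errors or inexact projections. Convexity is essential to (2.9). The reciprocal of the penalty parameter in Algorithm 1 is bounded by a polynomial in $\Omega/\epsilon$, but not independently of $\epsilon$; Conn, Gould, and Toint (1991) obtain the latter kind of bound under regularity assumptions that we do not make. The multiplier updates are accommodated by our analysis but are not the source of the bounds, and the same proofs cover the quadratic penalty method in which (3.3) is always proposed. Finally, the constants were chosen for ease of proof, and the algorithms have not been tested numerically.
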